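# A One-Swap Proof that Locally and Globally Closest Pair Clustering Are Equivalent for Convex Commutative Reductions

Claude

*Autonomous unpublished manuscript*

## Abstract

Gronau and Moran proved that a hierarchical clustering algorithm with a convex and commutative reduction formula has the same possible outputs whether it joins 'locally closest' or 'globally closest' pairs of clusters. We give a short proof of this theorem. It consists of a single induction, whose step swaps at most two consecutive joinings, and it needs no auxiliary lemma. Ties may be broken arbitrarily and, as in the original theorem, convexity may be weakened to reducibility.

**Key Words:** Hierarchical clustering, UPGMA, reciprocal nearest neighbors, exchange argument, correctness of algorithms

## 1 Introduction

Many clustering methods used in biology and data analysis build a hierarchy from the bottom up. They keep a set of disjoint clusters together with a symmetric matrix of dissimilarities between them, and join two clusters at a time, as shown in Table 1. Such a method is specified by a rule for selecting the pair and a *reduction formula* for updating the matrix.

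---

**Input:** A dissimilarity matrix $D$ over a finite set $\mathcal{C}$ of disjoint clusters (usually singletons).

**Loop:** Repeat until one cluster is left:

1. **Selection:** Choose a pair $p=\{A,B\}$ of distinct clusters allowed by the selection rule.
2. **Joining:** Replace $A$ and $B$ by $A\cup B$.
3. **Reduction:** Apply the reduction formula to the current clusters and matrix to obtain the dissimilarities involving $A\cup B$. Keep all dissimilarities between the other clusters.

**Output:** The hierarchy consisting of the initial clusters and all the unions formed.

---

Table 1: The joining scheme.

We write $D/p$ for the matrix, together with its cluster set, which results from joining $p=\{A,B\}$, and we abbreviate $D(A,B)$ to $D(p)$. An *entry* of a matrix always means a dissimilarity between two distinct clusters.

A pair $p=\{A,B\}$ is *globally closest* if no entry of $D$ is smaller than $D(p)$. It is *locally closest* if no entry involving $A$ or $B$ is smaller than $D(p)$. In the terminology of [4], the GCP algorithm may select any globally closest pair, and the LCP algorithm may select any locally closest pair. Methods such as UPGMA and WPGMA [10] are defined by the first rule, whereas their $O(n^2)$-time implementations by nearest-neighbor chains [1, 5, 8] follow the second.

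A reduction formula is *convex* if $(D/p)(K,A\cup B)$ always lies between $D(K,A)$ and $D(K,B)$. It is *reducible* [2, 8] if

$$(D/p)(K,A\cup B)\;\ge\;\min\{D(K,A),\,D(K,B)\} \tag{1}$$

whenever $D(p)\le\min\{D(K,A),D(K,B)\}$. Every convex formula is reducible. For a reducible formula and a locally closest pair $p$, inequality (1) holds for **every** cluster $K\notin p$.

Every GCP execution is an LCP execution. Gronau and Moran [4, Theorem 3.3] proved that, conversely, every LCP output is a GCP output, provided that the formula is convex (or just reducible) and *commutative*, meaning that the order of two disjoint joinings does not affect the resulting matrix. Our contribution is a simpler proof of their theorem, under the same hypotheses. Their proof, like that of Müllner [7], carries one joining across an arbitrarily long stretch of an execution. Ours examines only the first two joinings.

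Section 2 describes the earlier proofs and what we take from them. Section 3 contains the new proof, which relies on none of their results.

## 2 Earlier Proofs of Equivalence

The proof in [4] has three parts. An inductive lemma shows that an LCP execution sooner or later joins a pair which was globally closest in the input. That joining is then moved past all the preceding ones, by repeated use of commutativity. A second induction deals with the rest of the execution. For this induction to apply, the rearranged sequence must again be an LCP execution, a point which is left implicit there.

Müllner [7] proves the correctness of the nearest-neighbor chain algorithm, ties included, by working in the opposite direction. He applies induction to everything after the first joining, and then postpones that joining until its turn comes in the GCP order. Two facts must now be established along all the intervening steps: the postponed pair stays locally closest, and the steps which overtake it are still valid GCP steps. Arguments with this structure, for executions without ties, are given by Mamano et al. [6, Lemma 3.2], in the setting of greedy tours, and by Sumengen et al. [11, Theorem 1]. Dhulipala et al. [3, Section 3] prove an approximate version for linkages which are functions of the two clusters. They reorder the whole execution greedily and analyze the result with the help of auxiliary invariants.

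Without ties one may also argue by confluence, in the manner of Newman [9]. Any two available joinings commute, so all LCP executions have the same output, and the GCP execution is one of them. A recent instance, in entity resolution, is [12, Theorem 4.5]. This argument does not give the full theorem, since with ties the output is not unique: three elements with $D(a,b)=D(b,c)=1$ and $D(a,c)=2$ already admit two hierarchies.

Our proof is closest to those of [7] and [4]. From the first we take the opening move, which applies induction to everything after the first joining. From the second we take the aim of bringing a globally closest pair to the front. The simplification comes from noticing that, after the opening move, such a pair is **already in first or second place**. There is then no need for a lemma which finds it, or for an invariant which accompanies it along the execution. One adjacent exchange, the standard device in the analysis of greedy algorithms, is enough.

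## 3 Equivalence of the Two Schemes by a Single Swap

We identify an execution with the sequence of pairs it joins. Two executions on the same input are called *equivalent* if they join the same pairs at the same dissimilarities, possibly in a different order. In particular, equivalent executions output the same hierarchy.

**Definition 3.1** (Commutativity [4]). *A reduction formula is commutative if $(D/p)/q=(D/q)/p$ for every dissimilarity matrix $D$ and every two pairs $p,q$ which together consist of four distinct clusters of $D$.*

**Theorem 3.2** (Gronau and Moran [4]). *Fix a reduction formula which is commutative and reducible (for instance, commutative and convex). Then for every dissimilarity matrix $D$ over a cluster set $\mathcal{C}$, each LCP execution on $D$ is equivalent to some GCP execution on $D$.*

*Proof.* We use induction on $|\mathcal{C}|$. For $|\mathcal{C}|\le 2$ there is only one execution. Let $|\mathcal{C}|\ge 3$, let $m$ be the smallest entry of $D$, and consider an LCP execution whose first pair is $p=\{A,B\}$. Its remaining steps form an LCP execution on $D/p$, so by the induction hypothesis we may assume that they form a GCP execution on $D/p$.

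**Case 1:** $D(p)=m$. The whole execution is now a GCP execution. This proves the claim for every LCP execution on $D$ which starts with a globally closest pair.

**Case 2:** $D(p)>m$. Since $p$ is locally closest, all entries of $D$ involving $A$ or $B$ exceed $m$. By (1), so do all entries of $D/p$ involving $A\cup B$. The other entries are common to $D$ and $D/p$, so the two matrices have the same globally closest pairs. Hence the second pair of the execution, $q=\{X,Y\}$, is globally closest in $D$, and $A,B,X,Y$ are four distinct clusters of $\mathcal{C}$.

Swap $p$ and $q$. The pair $q$ is locally closest in $D$, so (1) applies to it and gives

$$(D/q)(K,X\cup Y)\;\ge\;\min\{D(K,X),\,D(K,Y)\}\;\ge\;D(p)\qquad\text{for }K\in\{A,B\}. \tag{2}$$

The other entries of $D/q$ are inherited from $D$, so $p$ is locally closest in $D/q$. Both pairs are joined at the same dissimilarities as before, and the later steps are unaffected because $(D/q)/p=(D/p)/q$. We have obtained an equivalent LCP execution on $D$ which starts with a globally closest pair, and Case 1 applies to it. $\square$

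**Discussion:** The induction hypothesis is invoked on $D/p$ and, through Case 1, on $D/q$. Each of these matrices has $|\mathcal{C}|-1$ clusters. Ties need no separate treatment, because the proof never chooses among globally closest pairs: it takes the pair $q$ which the execution supplies.

The check made in (2) is needed, as commutativity alone does not guarantee that a swap yields an LCP execution. Consider the formula

$$(D/p)(K,A\cup B)=\tfrac14\bigl(D(K,A)+D(K,B)\bigr),$$

which is commutative but not reducible. Take four clusters with $D(X,Y)=1$, $D(A,B)=2$ and all other entries equal to $3$. An LCP execution may join $\{A,B\}$ and then $\{X,Y\}$. If $\{X,Y\}$ is joined first, however, both $A$ and $B$ are at dissimilarity $3/2$ from $X\cup Y$, and $\{A,B\}$ is no longer locally closest.

To conclude, we recall why the theorem covers the standard algorithms. UPGMA and WPGMA set $(D/p)(K,A\cup B)=w_A D(K,A)+w_B D(K,B)$, where $w_A+w_B=1$ and the weights are proportional to the cluster sizes (UPGMA) or equal (WPGMA). Single linkage takes the minimum of the two entries. All three formulae are convex. When $\{A,B\}$ and $\{X,Y\}$ are both joined, the only entry which could depend on the order is the one between $A\cup B$ and $X\cup Y$. In either order it equals

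$$\sum_{U\in\{A,B\}}\;\sum_{V\in\{X,Y\}} w_U\,w_V\,D(U,V)$$

for UPGMA and WPGMA, and the least of these four entries $D(U,V)$ for single linkage. The three formulae are therefore commutative, and by Theorem 3.2 any implementation which joins locally closest pairs returns a valid output of the corresponding GCP algorithm.
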